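# On Sampling Nodes with Lookahead

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler that learns one neighborhood per query needs about (average degree) × (mixing time) queries to generate a uniform node. We ask how this cost falls when a query reveals the network up to distance $r$. Let $\rho$ be the ratio of the average to the minimum degree, $\lambda$ the second largest absolute eigenvalue of the random walk, and $t=1/(1-\lambda)$. We show that after burn-in the worst-case query complexity is
$$\Theta\Big(\Big(1+\frac tr\Big)\frac{\rho}{T_r(1/\lambda)^2}\Big),$$
up to an additive $O(t/r+\log^2(2\rho))$, where $T_r$ is the Chebyshev polynomial of degree $r$. The constants do not depend on $\rho$, $\lambda$ or $r$. The optimal algorithm runs rejection sampling against a signed function and corrects the outcome by following a locally computed flow. The lower bound holds for all algorithms.

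**Keywords.** uniform sampling, query complexity, lookahead, Chebyshev polynomials, electrical flows.

## 1. INTRODUCTION

A random walk visits nodes in proportion to their degrees. It can therefore miss the low-degree nodes for a long time, even when they make up most of the network. Chierichetti, Dasgupta, Kumar, Lattanzi, and Sarlós [4] showed that roughly $t_{\rm mix}\cdot d_{\rm avg}/d_{\min}$ neighborhood queries suffice to remove this bias. Chierichetti and Haddadan [5] then proved that $\Omega(t_{\rm mix}\cdot d_{\rm avg})$ queries can be necessary.

**Sampling with lookahead.** The experiments in [4] include an algorithm that uses a stronger oracle. It is called MH+, it is told the degrees of the neighbors of each queried node, and it converges faster than all the others. This oracle is the first in a hierarchy in which a query reveals the network up to distance $r$. What is each additional hop worth?

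The question matters even when large neighborhoods cannot be downloaded. A network can summarize them by a few rounds of local computation and display the result in each profile. One would like to know what should be displayed, and how much it can save.

**Our contributions.** We show that lookahead $r$ replaces the factor $\rho=d_{\rm avg}/d_{\min}$ by
$$R=\frac{\rho}{T_r(1/\lambda)^2}=\frac{\rho}{\cosh^2(r\theta)},\qquad\text{where }\cosh\theta=\frac1\lambda.$$
Theorem 6 gives the algorithm and Theorem 11 gives the matching lower bound.

For large $t$ we have $\theta\sim\sqrt{2/t}$. Thus the first $\sqrt t$ hops reduce $\rho$ by only a constant factor, the reduction is exponential from then on, and $\rho$ disappears at $r\sim\sqrt{t/8}\,\ln\rho$.

The obvious way to use lookahead is to average the rejection weights over $r$ steps of the walk. This guarantees a saving of only $\lambda^{-2r}$, which needs $r$ of order $t\log\rho$ to remove $\rho$. For $\lambda=0.99$ and $r=20$, that factor is about $1.5$, whereas $T_r(1/\lambda)^2$ is about $74$.

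Chebyshev polynomials are a standard way to accelerate averaging. However, they produce negative weights, which an estimator can use and a sampler cannot use directly. We sample from the positive part of the weights and move the sample along a flow, in which the negative part becomes a probability of giving up. The cancellation is exact, and a level-set argument shows that the flow is short.

Two consequences appear in Section 5. First, the whole saving $T_r(1/\lambda)^2$ is available if each node displays a single number, computed by $r-1$ rounds of averaging. Second, on strong expanders the oracle of MH+ lowers the cost after burn-in from $\Omega(\rho)$ to $O(1)$.

## 2. PRELIMINARIES

Let $G=(V,E)$ be a simple connected graph with $n$ nodes, $m$ edges and degrees $d(u)$. As in [4], $\Pi^\alpha(u)\propto d(u)^\alpha$, so $\Pi^0$ is uniform. We write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

**Random walk basics.** Let $P$ be the transition matrix of the uniform random walk, and let $\pi=\Pi^1$. For functions on $V$, all means, inner products and norms are taken with respect to $\pi$. Let $\lambda(G)$ be the largest absolute value of an eigenvalue of $P$ on functions of mean zero. Define
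$$\mathcal E(f,f')=\frac1{2m}\sum_{\{u,v\}\in E}(f(u)-f(v))(f'(u)-f'(v))=\langle f,(I-P)f'\rangle,$$
and $\mathcal E(f)=\mathcal E(f,f)$. If $\lambda(G)\le\lambda$ and $t=1/(1-\lambda)$, the variational characterization of the spectral gap gives
$$\operatorname{Var}(f)\le t\,\mathcal E(f).\tag{1}$$

**Notation.** Fix $\rho\ge1$, an integer $\delta\ge1$, and $0<\lambda<1$. The class $\mathcal G(\rho,\delta,\lambda)$ consists of the graphs with
$$d_{\min}\ge\delta,\qquad \rho\delta/2\le d_{\rm avg}\le\rho\delta,\qquad\lambda(G)\le\lambda.$$
The quantities $t,\theta,R$ are as above. Since $t=1+1/(\cosh\theta-1)$ and $e^\theta\ge1/\lambda\ge1+1/t$,
$$t\le1+2/\theta^2\qquad\text{and}\qquad\theta\ge1/(2t).\tag{2}$$
Recall that $|T_k|\le1$ on $[-1,1]$ and $T_k(\cosh\theta)=\cosh(k\theta)$.

**Access model and parameters.** The *$r$-view* of $u$ consists of the neighborhoods of all nodes within distance $r-1$ of $u$, together with the degrees of all nodes within distance $r$. With *lookahead* $r\ge1$, a query at $u$ returns its $r$-view. Lookahead 1 is the oracle of MH+.

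Names of nodes are arbitrary. An algorithm knows $\rho,\delta,\lambda$, starts from a seed node, and may query or output only nodes that it has seen.

Lookahead lets a crawler see further, and it also lets it move further. To separate these effects, we say that an algorithm has *stride* $s\in\{1,\dots,r\}$ if each query after the first is within distance $s$ of an earlier query. Stride $r$ is no restriction.

An *$\epsilon$-approximate sample* is one whose law is within total variation distance $\epsilon$ of the target. We assume that the seed is drawn from $\pi$. An arbitrary seed costs $\lceil t_{\rm mix}(\epsilon)/s\rceil$ more queries and $\epsilon$ more error, since one query simulates $s$ steps of the walk.

## 3. UNIFORM SAMPLING

Fix $G\in\mathcal G(\rho,\delta,\lambda)$, a lookahead $r$, a stride $s$, and $0<\epsilon<1$.

### 3.1 Signed weights

Let $g(u)=d_{\rm avg}/d(u)$, so that $\pi(u)g(u)=1/n$. Set
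$$b=\min(s,\lceil1/\theta\rceil),\qquad k=r-b+1.$$
Define polynomials of degrees $k$ and $k-1$ by
$$p(x)=\frac{T_k(x/\lambda)}{T_k(1/\lambda)},\qquad \tilde p(x)=\frac{1-p(x)}{1-x}.$$
The *weight* is $h=p(P)g$ and the *potential* is $\psi=\tilde p(P)g$. They satisfy
$$(I-P)\psi=g-h.\tag{3}$$
Up to the common factor $d_{\rm avg}$, the $k$-view of $v$ determines $h(v)$ and the values of $\psi$ at $v$ and its neighbors.

**LEMMA 1.** *Let $Q=1+e^2R$. Then $\|h\|_2^2\le Q$, $\|g-h\|_1\le2\sqrt Q$, and $\|g-h\|_2\le2\sqrt\rho$.*

PROOF. The function $g$ has mean 1, and $\|g\|_2^2=\frac1n\sum_ug(u)\le\rho$. Since $p(1)=1$, we have $h-1=p(P)(g-1)$. Hence $h$ has mean 1 and
$$\|h-1\|_2\le\|g-1\|_2/\cosh(k\theta)\le\sqrt\rho/\cosh(k\theta).$$
Also $\cosh(r\theta)\le e^{(b-1)\theta}\cosh(k\theta)\le e\cosh(k\theta)$. This proves the first claim. The other two follow from $\|g-h\|_1\le1+\|h\|_2$ and $\|g-h\|_2\le\|g-1\|_2+\|h-1\|_2$. □

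### 3.2 Following the flow

Direct each edge toward its endpoint of higher potential, and let
$$\operatorname{out}(v)=\sum_uP(v,u)(\psi(u)-\psi(v))^+,\qquad \operatorname{in}(v)=\sum_uP(v,u)(\psi(v)-\psi(u))^+.$$
Equation (3) says that $\operatorname{in}-\operatorname{out}=g-h$. Equivalently,
$$F:=h^++\operatorname{in}=g+h^-+\operatorname{out}.\tag{4}$$
Note that $F\ge g>0$.

**Algorithm 1** Routing (route).

> At the current node $v$, do exactly one of the following.
> - With probability $g(v)/F(v)$, output $v$ and stop.
> - With probability $h^-(v)/F(v)$, fail and stop.
> - With probability $P(v,u)(\psi(u)-\psi(v))^+/F(v)$, move to $u$ and repeat.

Each move increases $\psi$, so route terminates. For a function $f$, let
$$\Lambda(f)=\frac1{2m}\sum_{\{u,v\}\in E}|f(u)-f(v)|.$$

**LEMMA 2.** *Start* route *with mass $\pi(v)h^+(v)$ at each node $v$. Then the mass output at each node is exactly $1/n$, and the mass-weighted expected number of moves is $\Lambda(\psi)$.*

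PROOF. We show by induction on $\psi(v)$ that the mass visiting $v$ is $\pi(v)F(v)$. By the induction hypothesis and reversibility, this mass is
$$\pi(v)h^+(v)+\sum_u\pi(u)P(u,v)(\psi(v)-\psi(u))^+=\pi(v)\big(h^+(v)+\operatorname{in}(v)\big),$$
as required. So the mass output at $v$ is $\pi(v)g(v)=1/n$, and the mass that moves on is $\pi(v)\operatorname{out}(v)$. The latter sums to $\Lambda(\psi)$. □

The next lemma bounds the number of moves independently of $n$.

**LEMMA 3.** *Let $J=\lceil\log_2(4\rho)\rceil$. Then $\Lambda(\psi)\le\Lambda_0:=4J\sqrt{tQ}$.*

PROOF. Write $y=(I-P)\psi=g-h$, which has mean zero. By (1),
$$\mathcal E(\psi)=\langle\psi,y\rangle\le\sqrt{t\,\mathcal E(\psi)}\,\|y\|_2,$$
so $\mathcal E(\psi)\le t\|y\|_2^2\le4t\rho$.

Choose $z_1\le\dots\le z_J$ with $\pi(\psi>z_j)\le2^{-j}\le\pi(\psi\ge z_j)$, and let $\Delta_j=z_{j+1}-z_j$. Then $(\psi-z_1)^+=\sum_{j=1}^Jf_j$, where
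$$f_j=\min\big((\psi-z_j)^+,\Delta_j\big)\quad(j<J),\qquad f_J=(\psi-z_J)^+.$$
At most $2m\cdot2^{-j}$ edges touch the support of $f_j$. By Cauchy–Schwarz,
$$\Lambda(f_j)^2\le2^{-j}\mathcal E(f_j).\tag{5}$$
In particular, $\Lambda(f_J)^2\le2^{-J}\mathcal E(\psi)\le t$.

Now let $j<J$ and $\Delta_j>0$. Since $f_j$ is a nondecreasing 1-Lipschitz function of $\psi$,
$$\mathcal E(f_j)\le\mathcal E(f_j,\psi)=\langle f_j,y\rangle\le\Delta_j\|y\|_1/2.$$
The function $f_j$ equals $0$ with probability at least $1/2$, and it equals $\Delta_j$ with probability at least $2^{-j-1}$. Hence $\operatorname{Var}(f_j)\ge2^{-j-2}\Delta_j^2$. Now (1) gives $\Delta_j\le2^{j+1}t\|y\|_1$, and so $\mathcal E(f_j)\le2^jt\|y\|_1^2$. By (5) and Lemma 1, $\Lambda(f_j)\le2\sqrt{tQ}$.

Summing over $j$ gives $\Lambda((\psi-z_1)^+)\le2J\sqrt{tQ}$. Since $z_1$ is a median, the same argument applies to $-\psi$ with first threshold $-z_1$. Adding the two bounds completes the proof. □

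### 3.3 The sampler

Let $M=(2Q/\epsilon)\cdot d_{\rm avg}/(\rho\delta)$, so that $Q/\epsilon\le M\le2Q/\epsilon$. Let $\tau=\lceil t\ln(16/\epsilon)\rceil$.

**Algorithm 2** Chebyshev sampling (cheb).

> Let $v$ be the seed. Repeat until a node is output:
> 1. (*Trial.*) With probability $\min(1,h^+(v)/M)$, run route from $v$.
> 2. Replace $v$ by the endpoint of a $\tau$-step uniform random walk from $v$.

A failed call to route does not change $v$. The unknown factor $d_{\rm avg}$ cancels from every probability in both algorithms.

**LEMMA 4.** *A trial at a node drawn from $\pi$ produces an output with probability $\sigma\ge3/(4M)$. Conditioned on this, the output is an $(\epsilon/4)$-approximate sample from $\Pi^0$. The expected number of moves of* route *in the trial is at most $\Lambda_0/M$.*

PROOF. The trial starts route with mass $\pi\min(h^+,M)/M$. Since $(x-M)^+\le x^2/(4M)$, the truncation removes mass at most $Q/(4M)\le\epsilon/4$ from $\pi h^+$. By Lemma 2 and linearity, $M$ times the output measure is at most $\Pi^0$ at every node and has total mass at least $1-\epsilon/4$. This gives the first two claims. The third follows from Lemmas 2 and 3. □

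The trials are dependent, since $\tau$ can be much smaller than the mixing time. This has little effect on the output.

**LEMMA 5.** *The output of* cheb *is an $(\epsilon/2)$-approximate sample from $\Pi^0$, and the expected number of trials is at most $2M$.*

PROOF. Let $a(v)\in[0,1]$ be the probability that a trial at $v$ succeeds. Then $a$ has mean $\sigma$, and $\|a\|_2\le\sqrt\sigma$. Let $\pi(v)\phi(v)$ be the expected number of trials at $v$, which is finite because $P^\tau$ is irreducible. By reversibility, and because exactly one trial succeeds,
$$\phi=1+P^\tau((1-a)\phi),\qquad\langle a,\phi\rangle=1.$$
Write $\phi=\bar\phi+\xi$, where $\xi$ has mean zero and $\bar\phi$ is the expected number of trials. Then
$$(I-P^\tau)\xi=-P^\tau(a\phi-1).$$
Let $\eta=\lambda^\tau\le\epsilon/16$. Since $a\phi$ has mean 1,
$$(1-\eta)\|\xi\|_2\le\eta\|a\phi\|_2\le\eta\big(\bar\phi\sqrt\sigma+\|\xi\|_2\big).$$
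Therefore
$$\kappa:=\|a\xi\|_1\le\sqrt\sigma\,\|\xi\|_2\le\frac{\eta}{1-2\eta}\,\bar\phi\sigma.$$
The identity $\langle a,\phi\rangle=1$ gives $|\bar\phi\sigma-1|\le\kappa$. Combining the two bounds, we get $\kappa\le\eta/(1-3\eta)\le\epsilon/13$ and $\bar\phi\le(1+\kappa)/\sigma\le2M$.

The location of the successful trial has density $a\phi$ with respect to $\pi$. For the conditioned trial in Lemma 4, the density is $a/\sigma$. We have $\|a\phi-a/\sigma\|_1\le2\kappa$, and given the location, the two outputs have the same law. So the total error is at most $\epsilon/4+\kappa\le\epsilon/2$. □

**THEOREM 6.** *With lookahead $r$ and stride $s$, an $\epsilon$-approximate sample from $\Pi^0$ can be generated on every graph in $\mathcal G(\rho,\delta,\lambda)$ using*
$$O\Big(\frac{\log(2/\epsilon)}{\epsilon^2}\Big[\Big(1+\frac ts\Big)(1+R)+\log^2(2\rho)\Big]\Big)$$
*queries.*

PROOF. Run cheb, but stop and output the seed if it exceeds $A=\lceil8M/\epsilon\rceil$ trials or a total of $B=36\Lambda_0/\epsilon^2$ moves of route.

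By Lemma 5 and Markov's inequality, the first limit is exceeded with probability at most $\epsilon/4$. If we ran $A$ trials regardless of their outcomes, each would be at a node with law $\pi$. By Lemma 4, they would make at most $A\Lambda_0/M\le9\Lambda_0/\epsilon$ moves in expectation. So the second limit is also exceeded with probability at most $\epsilon/4$, and the total error is at most $\epsilon$.

One query simulates $s$ steps of the uniform random walk. A query also determines the $k$-view of every node within distance $r-k=b-1$, so it simulates $b\le s$ iterations of route. Hence
$$\mathtt{queries}(\mathsf{cheb})\le1+A\lceil\tau/s\rceil+B/b.$$
The middle term is within the stated bound. If $b=\lceil1/\theta\rceil$ then $t/b^2\le3$ by (2), and otherwise $t/b^2\le t/s$. Thus
$$B/b=O\big(\epsilon^{-2}J\sqrt{(1+t/s)Q}\big)=O\big(\epsilon^{-2}[(1+t/s)Q+J^2]\big).\qquad□$$

## 4. LOWER BOUNDS

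We hide almost all nodes at the end of a funnel. The funnel narrows as fast as the bound on $\lambda(G)$ permits, and its interior looks the same as the rest of the graph. A crawler must therefore go some way into it by chance before it can see the end.

Throughout this section $R\ge C_0$, where $C_0$ is a large absolute constant. We take $\delta=1$ until the last step. Set
$$\gamma=\theta+\min(\theta,1/r),\quad\lambda'=\frac1{\cosh\gamma},\quad w=\lceil1/\gamma\rceil,\quad L=r+w,\quad\beta=\frac3{2\rho}.$$

### 4.1 The funnel

We first define a Markov chain on the *levels* $0,\dots,L$. Let $c_L=0$, $c_{L-1}=\beta$, and
$$c_i=\frac\beta2(e^{2\gamma}-1)\,e^{2\gamma(L-2-i)}\qquad(0\le i\le L-2).$$
For $1\le i\le L$ let $\mu_i=c_{i-1}+c_i$, and let $\zeta=\sum_{i\ge1}\mu_i$. Since $\gamma(w-1)<1$ and $\gamma r\le\theta r+1$,
$$\zeta\le2\sum_ic_i=\beta\big(1+e^{2\gamma(L-1)}\big)\le2\beta e^4e^{2\theta r}\le\frac{12e^4}{R}.\tag{6}$$
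Put $\mu_0=1-\zeta\ge1/2$.

Let $W'$ be the symmetric matrix whose only nonzero entries are $W'(i,i+1)=W'(i+1,i)=c_i$ for $1\le i<L$. With $x=(\mu_0,c_0,0,\dots,0)^{\top}$, define
$$W=W'+\frac{xx^{\top}}{\mu_0+c_0},\qquad K(i,j)=\frac{W(i,j)}{\mu_i},\qquad H(i,j)=\frac{W(i,j)}{\sqrt{\mu_i\mu_j}}.$$
Row $i$ of $W$ sums to $\mu_i$. So $K$ is a reversible chain with stationary distribution $\mu$, and each step changes the level by at most one.

**LEMMA 7.** *At most one eigenvalue of $H$ lies outside $[-\lambda',\lambda']$, and $H(L-1,L)\le\lambda'$.*

PROOF. Consider the nonnegative matrix $K'(i,j)=W'(i,j)/\mu_i$ on levels $1,\dots,L$. Let $f_i=e^{\gamma i}$ for $i<L$, and let $f_L=f_{L-1}\cosh\gamma$. For $1\le i\le L-2$,
$$\frac{(K'f)_i}{f_i}\le\frac{c_{i-1}e^{-\gamma}+c_ie^\gamma}{c_{i-1}+c_i}=\frac{2e^\gamma}{e^{2\gamma}+1}=\lambda'.$$
Since $c_{L-2}=\beta e^\gamma\sinh\gamma$, the ratio at $i=L-1$ is at most
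$$\frac{\sinh\gamma+\cosh\gamma}{e^\gamma\sinh\gamma+1}=\lambda'.$$
At $i=L$ it equals $\lambda'$. So the spectral radius of $K'$ is at most $\lambda'$, and the symmetric matrix $H'(i,j)=W'(i,j)/\sqrt{\mu_i\mu_j}$ has norm at most $\lambda'$.

The matrix $H-H'$ is positive semidefinite of rank one, so interlacing gives the first claim. The second holds because $H(L-1,L)=H'(L-1,L)$. □

### 4.2 The graph

Let $Z=\rho t$, $D=Z^{C_1}$, and $N=(2D)^{2r+6}$, where $C_1$ is a large absolute constant. Call a quantity *negligible* if it is at most $Z^{O(1)}D^{-1/3}$, with an exponent that does not depend on $C_1$.

We have $e^{r\theta}\le\sqrt\rho$, $\mu_i\ge\beta\min(1,\gamma)$, and $\lambda-\lambda'\ge(\gamma-\theta)\theta/\rho^2$. Together with (2), these show that
$$L,\quad e^\gamma,\quad \max_i1/\mu_i,\quad 1/(\lambda-\lambda')\quad\text{are all at most }Z^{O(1)}.$$
Hence we can choose $C_1$ so that every negligible quantity below is smaller than both $\lambda-\lambda'$ and $1/1000$.

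The random graph $G$ has a *core* $V_0\cup\dots\cup V_{L-1}$, with $|V_i|=N_i=\lceil N\mu_i\rceil$. Each pair of distinct nodes $u\in V_i$, $v\in V_j$ is joined independently with probability
$$p_{ij}=\frac{DK(i,j)}{N\mu_j}=p_{ji}.$$
Each node of $V_{L-1}$ also receives an independent $\operatorname{Poisson}(DK(L-1,L))$ number of new degree-one neighbors. These *leaves* form level $L$. All nodes get independent random names, long enough that a repetition has negligible probability.

**LEMMA 8.** *Except with negligible probability, $G$ has the following properties: (i) $G\in\mathcal G(\rho,1,\lambda)$ and $n\le Z^{O(r)}$; (ii) all but a negligible fraction of the nodes are leaves; (iii) the distance between $\pi$ and the uniform distribution on the core is at most $\beta$ plus a negligible quantity.*

PROOF. Let $A$ be the adjacency matrix of the core. We use the matrix Bernstein inequality [14]: if $X_j$ are independent symmetric $n'\times n'$ matrices of mean zero with $\|X_j\|\le1$ and $\|\sum_j\mathbb EX_j^2\|\le v$, then
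$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge y\Big]\le2n'\exp\big(-y^2/(2v+2y/3)\big).$$
For $A-\mathbb EA$ we may take $v=2D$. Together with Chernoff bounds, this shows that the following hold except with probability $O(N)e^{-\Omega(D^{1/3})}$:

- $\|A-\mathbb EA\|\le D^{2/3}$;
- every core degree is within $D^{2/3}$ of its mean;
- the number $k_v$ of leaves at each $v\in V_{L-1}$ is within $D^{2/3}$ of its mean.

The failure probability is negligible, since $\log N=O(r\log D)$.

Up to negligible relative errors, every core degree is then $D$, the number of leaves is $ND\beta$, and $2m=ND$. So $d_{\rm avg}$ is $1/\beta=2\rho/3$, up to the same error. This proves everything except the eigenvalue bound.

Consider the symmetric matrix with entries $1/\sqrt{d(u)d(v)}$ on the edges of $G$, which is similar to $P$. A vector supported on the leaves of one node, with zero sum, lies in its kernel. We may therefore replace the leaves of each $v\in V_{L-1}$ by a single coordinate $v'$, joined to $v$ by the entry $\sqrt{k_v/d(v)}$.

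By the estimates above and the identity $p_{ij}/D=H(i,j)/(N\sqrt{\mu_i\mu_j})$, the resulting matrix is within negligible operator norm of the matrix $\bar A$ given by
$$\bar A(u,v)=\frac{H(i,j)}{\sqrt{N_iN_j}}\quad(u\in V_i,\ v\in V_j),\qquad\bar A(v,v')=\sqrt{K(L-1,L)}=H(L-1,L).$$
On vectors that are constant on each level, $\bar A$ acts as $H$. On the orthogonal complement its core block vanishes, and its norm is at most $H(L-1,L)$.

By Lemma 7 and Weyl's inequality, $P$ has at most one eigenvalue outside $[-\lambda,\lambda]$, counted with multiplicity. That eigenvalue is 1. Hence $G$ is connected and $\lambda(G)\le\lambda$. □

### 4.3 What a crawler sees

We compare $G$ with an *ideal tree*. This is a Galton–Watson tree with $\operatorname{Poisson}(D)$ offspring and independent random names. The root has a level drawn from $\mu$, and each child of a level-$i$ node independently has a level drawn from $K(i,\cdot)$. Levels are not shown to the algorithm.

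Equivalently, a level-$i$ node has independent $\operatorname{Poisson}(DK(i,j))$ numbers of children at the levels $j$.

**LEMMA 9.** *Run an algorithm that makes $q\le Z$ queries on $G$ from a uniform core node, and on the ideal tree from its root. The runs can be coupled so that they agree until a view in the ideal tree first contains a node of level $L$. The coupling fails with probability at most $\beta$ plus a negligible quantity.*

PROOF. The levels of the two seeds can be coupled with the stated error, since $\mu_L=\beta$. To *expand* a node is to reveal its neighbors. We answer a query by expanding, in breadth-first order, all unexpanded nodes within distance $r$ of it. We stop just before expanding a node of level $L$.

Let $S=q(2D)^{r+2}$ and $p_*=\max p_{ij}\le Z^{O(1)}D/N$. Suppose the two explorations agree so far and have found at most $S$ nodes. Consider the expansion of a level-$i$ core node $v$ in $G$.

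No pair consisting of $v$ and another unexpanded core node has been examined. So $v$ acquires a new edge to a node already found with probability at most $Sp_*$. For $j<L$, the number of its new neighbors in $V_j$ is $\operatorname{Bin}(N_j',p_{ij})$, where $|N_j'-N\mu_j|\le S$. The distance of this law from $\operatorname{Poisson}(DK(i,j))$ is at most
$$N_j'p_{ij}^2+Sp_{ij}=O(Sp_*).$$
At most three levels $j$ occur, their counts are independent, and the number of leaves is exactly Poisson. Giving corresponding nodes the same names, we can thus couple the expansion with error $O(Sp_*)$.

Except with probability $Se^{-\Omega(D)}$, each of the first $S$ expansions in the ideal tree produces at most $2D-1$ children. In that case the whole run finds at most $S$ nodes. The total error from the expansions is $O(S^2p_*)+Se^{-\Omega(D)}$, which is negligible by the choice of $N$. □

The next lemma shows that branching does not help a crawler get deep into the funnel. Write $\ell(u)$ for the level of $u$.

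**LEMMA 10.** *Let $u_1,\dots,u_q$ be nodes of a fixed rooted tree with $m'$ edges, and assign levels as in the ideal tree. For an absolute constant $C$,*
$$\Pr\big[\max_j\ell(u_j)\ge w\big]\le\zeta\cdot\min\big(q,\ C(1+m'/w^2)\big).$$

PROOF. Each level has law $\mu$, so a union bound gives $\zeta q$.

For the second bound, let $X_0,X_1,\dots$ be the stationary chain $K$, and write $\|Y\|_4=(\mathbb EY^4)^{1/4}$. A step has size at most one, and it is nonzero only if one of its endpoints is positive. Hence $\|X_1-X_0\|_4^4\le2\zeta$.

We use the forward–backward martingale decomposition, as in [12]. With $\nu(i)=\sum_jK(i,j)\,j$,
$$X_{j+1}-X_{j-1}=\big(X_{j+1}-\nu(X_j)\big)-\big(X_{j-1}-\nu(X_j)\big).$$
As $j$ runs over the odd integers, the first terms are martingale differences. By reversibility, the second terms are martingale differences in reverse time. Each term has 4-norm at most $2\|X_1-X_0\|_4$.

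By Burkholder's inequality, martingale differences $U_j$ satisfy $\|\sum U_j\|_4^2=O(\sum\|U_j\|_4^2)$. Summing over odd $j$, and adding one step if $i$ is odd, gives
$$\|X_i-X_0\|_4=O(\zeta^{1/4}\sqrt i).$$

Let $Y_0,\dots,Y_{2m'}$ be the levels along a depth-first tour of the tree. By reversibility, the levels of two nodes at distance $i$ have the law of $(X_0,X_i)$. So $\|Y_i-Y_j\|_4=O(\zeta^{1/4}\sqrt{|i-j|})$.

Choose an integer $a$ with $w^2/2<2^a\le w^2$. Cut the tour into $O(1+m'/w^2)$ blocks of $2^a$ steps, repeating its last node if necessary. In a block starting at $i_0$, each difference $Y_j-Y_{i_0}$ is a sum of at most one dyadic increment of each length $2^i$. There are $2^{a-i}$ increments of that length, so
$$\Big\|\max_j|Y_j-Y_{i_0}|\Big\|_4\le\sum_{i=0}^a2^{(a-i)/4}\cdot O(\zeta^{1/4}2^{i/2})=O(\zeta^{1/4}w).$$
The block reaches level $w$ only if $Y_{i_0}\ge1$ or this maximum is at least $w$. By Markov's inequality, this has probability $O(\zeta)$. A union bound over the blocks completes the proof. □

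### 4.4 A matching lower bound

**THEOREM 11.** *There are absolute constants $c,C_0>0$ such that the following holds whenever $R\ge C_0$. Let an algorithm have lookahead $r$ and stride $s$, and make at most*
$$c\,\Big(1+\frac ts\Big)R$$
*queries. Then there is a graph in $\mathcal G(\rho,\delta,\lambda)$, with at most $\delta(\rho t)^{O(r)}$ nodes, on which its output is at total variation distance at least $0.9$ from $\Pi^0$.*

PROOF. First let $\delta=1$. We may assume that the algorithm respects its stride and its budget $q\le c(1+t/s)R\le Z$ on every input.

Run it on the ideal tree, and condition on the shape of the tree, the names, and the algorithm's coins. The queries $u_1,\dots,u_q$ are now fixed. They span a subtree with at most $qs$ edges, whose levels still have the law in Lemma 10. A view can contain a node of level $L$ only if some $\ell(u_j)\ge L-r=w$. We bound the probability of this event using Lemma 10 and (6).

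- If $s\ge t$, then $q\le2cR$, and the probability is at most $\zeta q=O(c)$.
- If $s<t$, then $qs\le2ctR$. By (2) and $\gamma\le2\theta$, we have $t\le9w^2$. The probability is at most $C\zeta(1+18cR)=O(1/C_0+c)$.

On $G$, the algorithm can output a leaf only after seeing one. By Lemma 9 and Lemma 8(iii), the probability that $G$ satisfies Lemma 8 and a leaf is output from a seed with law $\pi$ is $O(1/C_0+c)$, plus a negligible quantity.

For suitable $c$ and $C_0$, some graph satisfying Lemma 8 therefore yields a leaf with probability at most $0.05$. Leaves make up at least $0.99$ of its nodes, which proves the claim.

For general $\delta$, replace every node by $\delta$ copies and every edge by a complete bipartite graph. This multiplies the degrees by $\delta$ and preserves the nonzero eigenvalues of $P$. A query to the new graph can be simulated by one query to the old graph, with the same lookahead and stride. The distributions $\Pi^0$ and $\Pi^1$ project to their counterparts, so the bound carries over. □

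The proof also supplies a bad fixed seed, by averaging. Moreover, the hard graphs have mixing time $O(tr\log(\rho t))$. Once $R\ge r\log(\rho t)$, burn-in on these graphs is therefore of no higher order than the lower bound.

## 5. OTHER EXTENSIONS

In this section $\epsilon$ is a small constant.

### 5.1 One number per node

Suppose each node has a label, and a query returns the neighborhood of a node together with the labels of the node and its neighbors. The crawler moves only along edges, so its stride is 1.

**COROLLARY 12.** *There are real labels, computable from the degrees by $r-1$ rounds of averaging over neighbors, with which $O(t(1+R)+\log^2(2\rho))$ queries suffice. If $R\ge C_0$, then any labels that are functions of the nodes' $(r-1)$-views require $\Omega(tR)$ queries, whatever their length.*

PROOF. Take $s=1$, so that $k=r$, and label $v$ with $\psi(v)/d_{\rm avg}$. Horner's rule computes these labels from $1/d(\cdot)$ with $r-1$ applications of $P$. By (3), the labels and $d(v)$ determine every probability that cheb uses at $v$. Conversely, the $r$-view of a node determines the $(r-1)$-views of its neighbors, so Theorem 11 applies with $s=1$. □

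### 5.2 The value of neighbor degrees

**COROLLARY 13.** *Let $\rho\ge4C_0$ and $\lambda=\sqrt{C_0/\rho}$. On $\mathcal G(\rho,1,\lambda)$, the neighborhood oracle of [4] requires $\Omega(\rho)$ queries. If it also returns the degrees of the neighbors, then $O(1)$ queries suffice.*

PROOF. For $r=1$ we have $R=C_0$, $t\le2$, and $\psi=g$. Since $\Lambda(g)\le\|g\|_1=1$, we may take $\Lambda_0=1$ in the proof of Theorem 6. This gives the upper bound.

For the lower bound, use the graph of Section 4.2 with $r=1$, and count the output as a final query. The neighborhood oracle expands only the queried nodes, so the coupling of Lemma 9 lasts until a node of level $L$ is itself queried. In the ideal tree each query has level $L$ with probability $\beta=3/(2\rho)$. Hence $\Omega(\rho)$ queries are needed to output a leaf with constant probability. □

### 5.3 Other distributions

Section 3 uses only three facts about $g$. It is a positive density with $\|g\|_2^2\le\rho$, it is a known function of the degree up to normalization, and the normalization is known within a factor of two.

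Let $S_\alpha=\sum_ud(u)^\alpha$ and take $g(u)=S_1d(u)^{\alpha-1}/S_\alpha$. Given $S_1/S_\alpha$ within a factor of two, Theorem 6 then holds for $\Pi^\alpha$ with any known
$$\rho\ge S_1S_{2\alpha-1}/S_\alpha^2.$$
For $\alpha=2$, the case used in triangle counting, this ratio is at most the overhead $2m\,d_{\max}/S_2$ of rejection sampling in [4]. Lookahead again divides it by $T_r(1/\lambda)^2$. We do not claim a matching lower bound for $\alpha\ne0$.

## 6. RELATED WORK

The closest results are the upper bounds of Chierichetti et al. [4] and the lower bound of Chierichetti and Haddadan [5], both for the neighborhood oracle. The idea of hiding most nodes as leaves comes from these papers. Ben-Eliezer et al. [2] design samplers for core–periphery networks, including one that uses neighbor degrees, and bound their cost in terms of a decomposition of the network.

Our $r$-view is the $r$-open neighborhood of Borgs et al. [3], who study search and covering problems with it. Mihail et al. [10] show that lookahead speeds up the covering of power-law random graphs. For estimation, Azaïs et al. [1] study the variance saved by lookahead, and Saldi [13] applies Chebyshev filters to ergodic averages. We know of no earlier trade-off between the radius of visibility and the cost of sampling.

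Several of our tools are borrowed. Chebyshev polynomials relate eigenvalues to distances in the diameter bound of Chung et al. [6]. Polynomial iterations that produce a balancing flow are used in load balancing [7]. Following a potential flow at random is the electric walk of Kelner and Maymounkov [9]. They and Florescu et al. [8] bound the length of electrical flows by level sets, the latter obtaining $O(\Phi^{-1}\log m)$ for conductance $\Phi$. Lemma 3 is a spectral argument of this kind. Lemma 9 is a version of the standard coupling of a block model with a labeled branching process [11].

## 7. CONCLUSIONS

Lookahead $r$ divides the degree overhead of uniform sampling by $T_r(1/\lambda)^2$, and in the worst case no algorithm does better. For fixed $\epsilon$, Theorems 6 and 11 agree up to a constant factor whenever $R\ge C_0$ and $(1+t/s)R\ge\log^2\rho$.

Two questions remain. We do not know the exact cost near the radius at which $R$ becomes constant, where following the flow may dominate. We also do not know whether the dependence on $1/\epsilon$ can be made logarithmic while keeping the same saving.
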